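\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{One-way saddle points: an inverse Arrhenius law for switched diffusion processes in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the dimension $d$ affects the process of Journel and Monmarch\'e, which alternates a noisy gradient descent and a noisy saddle point search at temperature $\ve$. Our potentials describe $d$ particles in a periodic Morse potential, synchronised by a strong harmonic coupling with bounded spectrum. Let $(\lambda_1,v_1)$ be the lowest eigenpair of the Hessian. For small $\ve$, crossing a critical point where $\dv v_1\neq0$ takes, in one of the two directions, a time exponential in $\ve d$, for every adapted switching rule. The exponent $\ve(\dv v_1)^2/|\lambda_1|$ increases with the temperature. For Poisson switching at a fixed rate and $\ve d\gg\log(1/\ve)$, we find the exact exponent of the worst-case mean time to reach a new minimizer. If instead $\ve d$ is bounded, a suitable rate makes this time $O(\log(1/\ve))$.
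\end{abstract}

\section{Introduction}

\subsection{Overview}

This work concerns the cost, in terms of the dimension, of exploring a non-convex potential $U$ with the help of a saddle point search. The Langevin diffusion at temperature $\ve$ needs a time of order $e^{c/\ve}$ to leave a well of depth $c$. To avoid this wait, Journel and Monmarch\'e \cite{JM} introduced the idealised switched process (ISP), which alternates at random times between the Langevin diffusion and a dynamics attracted by saddle points. They prove that on a torus it converges exponentially fast to equilibrium, with no explicit rate. They explain its efficiency by comparing transitions to tosses of a biased coin \cite[Section 3.1]{JM}: the search brings the process to a saddle, from which the next descent falls on the new side with positive probability.

We show that this probability can be exponentially small in the dimension, and that no switching rule repairs this. We consider $d$ identical particles in a periodic Morse potential, coupled strongly enough to be synchronised (Section~\ref{s:pot}). This is a favourable case for a saddle search: the lowest eigenvalue $\lambda_1$ of $\na^2U$ is everywhere isolated, and all critical points are minimizers or index-1 saddles along a single line. For these potentials, small $\ve$ and synchronised initial conditions, our results are as follows.
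\begin{itemize}
\item A critical point with $\dv v_1\neq0$ acts as a valve. Starting at a fixed distance from it, crossing it against the vector $(\dv v_1)v_1$ takes a time at least
\begin{equation}\label{eq:law}
\exp\Big((1-o(1))\,\frac{\ve\,(\dv v_1)^2}{|\lambda_1|}\Big),
\end{equation}
as $\ve\to0$ and $\ve d\to\infty$, even if the switching depends on the whole past (Theorem~\ref{thm:valve}). The exponent is of order $\ve d$.
\item The constant is sharp. For Poisson switching at a fixed rate and $\ve d\gg\log(1/\ve)$, the exponent of the worst-case mean time to reach a new minimizer is the sum of the exponents of the opposing valves, minimised over the two directions (Theorem~\ref{thm:exact}).
\item If $\ve d$ is bounded and the rate is $1/\log(1/\ve)$, this mean time is $O(\log(1/\ve))$, although the energy barriers are of order $d$ (Corollary~\ref{cor:regimes}).
\end{itemize}
The heights of the barriers play no role in \eqref{eq:law}, and the temperature is in the numerator: heating slows the process down. We do not claim that the ISP is slower than the Langevin diffusion, whose Arrhenius exponent is here of order $d/\ve$. What fails is any bound polynomial in $d$ at a fixed small temperature, for an open set of one-particle potentials.

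The mechanism is the following. Thermal fluctuations in the $d-1$ stiff directions displace the equilibria of the two dynamics along the soft direction, by different amounts of order $\ve$ per particle. Between the two displaced equilibria, both dynamics push the same way. The noise on the centre of mass has variance of order $\ve/d$, so going against them costs $\ve^2/(\ve/d)=\ve d$.

The potentials and processes are defined in Sections~\ref{s:pot} and~\ref{s:proc}, and earlier work is discussed in Section~\ref{s:rel}. The results are stated and proven in Section~\ref{s:theory}. Section~\ref{s:ex} gives an explicit example and a lower bound on the mixing time on a torus.

\subsection{The potentials}\label{s:pot}

Let $V\in\mathcal C^4(\R)$ be $2\pi$-periodic with non-degenerate critical points, and let $K=\max_{1\leqslant k\leqslant4}\|V^{(k)}\|_\infty$. Fix $J\geqslant8K$, and $r>0$ smaller than a quarter of the minimal distance between two critical points. For $d\geqslant2$, write $\one=(1,\dots,1)$ and consider on $\R^d$
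\begin{equation}\label{eq:U}
U(x)=\sum_{i=1}^dV(x_i)+\frac12x^T\Lambda x,\qquad \Lambda=\Lambda^T,\quad \Lambda\one=0,\quad 8K\leqslant\Lambda\leqslant J\ \text{ on }\one^\perp .
\end{equation}
Examples are the mean-field coupling and suitable multiples of the Laplacians of bounded-degree expander graphs. With $\Lambda^+$ the pseudo-inverse of $\Lambda$, set
\[
\kappa=\frac1d\Tr\Lambda^+\in\Big[\frac1{2J},\frac1{8K}\Big].
\]
Constants $C,c>0$ and those implicit in $O(\cdot)$ depend only on $V,J,r$. A subscript $\delta$ indicates a further dependence on $\delta$. \emph{No constant depends on $d$, $\Lambda$, $\ve$ or the switching.}

We use the normalised product $\la x,y\ra=x^Ty/d$ and its norm $\|\cdot\|$. Let $P$ be the orthogonal projection on $\one^\perp$, and decompose $x=m\one+z$ with $m=\la x,\one\ra$ and $z=Px$. Scalar functions act on vectors coordinatewise. We denote by $\lambda_1\leqslant\lambda_2$ the two lowest eigenvalues of $\na^2U(x)$, and by $v_1$ a Euclidean unit eigenvector for $\lambda_1$.

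\begin{lem}\label{lem:geom}
Everywhere, $|\lambda_1|\leqslant K$ and $\lambda_2\geqslant7K$. We may take $v_1$ positively proportional to $\one+u$, where $u\perp\one$ and $\|u\|\leqslant\min(1,\|z\|)/6$. Set
\[
Q=\la V'(x),\one\ra,\qquad G=\frac{Q+\la u,\na U\ra}{1+\|u\|^2}.
\]
Then $v_1v_1^T\na U=G(\one+u)$, and
\begin{equation}\label{eq:crude}
\|2Gu\|\leqslant K\|z\|,\qquad Q=V'(m)+O(\|z\|^2),\qquad G=V'(m)+O(\|z\|^2).
\end{equation}
The critical points of $U$ are the points $p\one$ with $V'(p)=0$. At such a point, $\lambda_1=V''(p)$ and $\dv v_1=-\kappa\sqrt d\,V'''(p)$.
\end{lem}

\begin{proof}
We have $\na^2U=\Lambda+D$, where $D=\mathrm{diag}(V''(x_i))$ has norm at most $K$. This gives the bounds on the eigenvalues and shows that $v_1\notin\one^\perp$. Projecting the eigenvector equation gives
\begin{equation}\label{eq:eig}
\big(\Lambda+P(D-\lambda_1)\big)u=-PV''(x),\qquad\lambda_1=\la\one,D(\one+u)\ra .
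\end{equation}
The operator on the left is at least $6K$ on $\one^\perp$, and $\|PV''(x)\|\leqslant K\min(1,\|z\|)$. The bound on $u$ follows.

Since $\Lambda(\one+u)=(\lambda_1-D)(\one+u)$,
\[
\la\one+u,\na U\ra=\la\one+u,V'(x)\ra+\la(\lambda_1-D)(\one+u),z\ra .
\]
Hence $|G|\leqslant K(1+2\|z\|)$, which yields the first part of \eqref{eq:crude}. The other two follow from Taylor's formula, $\|PV'(x)\|\leqslant K\|z\|$ and $\la u,\na U\ra=\la u,\Lambda z+PV'(x)\ra=O(\|z\|^2)$.

At a critical point, $8K\|z\|\leqslant\|\Lambda z\|=\|PV'(x)\|\leqslant K\|z\|$, so that $z=0$. There $u=0$ and $D=V''(p)I$. Differentiating \eqref{eq:eig} shows that the Jacobian matrix of $u$ is $-V'''(p)\Lambda^+$. It remains to take the trace, using $v_1=(\one+u)/\sqrt{d(1+\|u\|^2)}$.
\end{proof}

\subsection{The stochastic processes}\label{s:proc}

Let $B$ be a $d$-dimensional Brownian motion on a filtered probability space. A \emph{switching rule} is any progressively measurable process $I$ with values in $\{0,1\}$. We consider
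\[
\dd X_t=\big(-\na U+2I_t\,v_1v_1^T\na U\big)(X_t)\,\dd t+\sqrt{2\ve}\,\dd B_t .
\]
Both drifts are locally Lipschitz with linear growth. Mode $0$ is the Langevin diffusion and mode $1$ is the noisy idealised saddle dynamics. The ISP is the case where $I$ is independent of $B$ and flips at a constant rate $\nu$. The regularised drift of \cite[Section 1.3]{JM} coincides with that of mode $1$ as soon as its threshold is below $6K$. We do not treat the gentle variant, in which the direction has its own dynamics.

Write $X_t=m_t\one+z_t$, $\sigma_t=2I_t-1$ and $W=\sqrt d\la B,\one\ra$. Then $W$ is a real Brownian motion independent of $PB$, and
\begin{align}
\dd m_t&=b_t\,\dd t+\sqrt{2\ve/d}\,\dd W_t,\qquad b_t=-Q+2I_tG,\label{eq:m}\\
\dd z_t&=\big(-\Lambda z_t-PV'(X_t)+2I_tGu\big)\dd t+\sqrt{2\ve}\,P\dd B_t.\label{eq:z}
\end{align}
For a critical point $p$ of $V$, define
\[
n=\kappa^2\ve d,\qquad\ell=\ve+\sqrt{\ve/d},\qquad\Gamma_\pm(p)=\frac{\max(\pm V'''(p),0)^2}{|V''(p)|}.
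\]
The number $n\Gamma_+(p)$ will be the cost of crossing $p$ from left to right, and $n\Gamma_-(p)$ that of the reverse crossing. One of them is zero. By Lemma~\ref{lem:geom}, the other is $\ve(\dv v_1)^2/|\lambda_1|$. Replacing $x$ by $-x$ exchanges the two signs, so each statement below has a mirror version.

\subsection{Related works}\label{s:rel}

The closest work is \cite{JM}, whose authors point out that the temperature has to be small to counter entropic effects. Our results quantify this for their process. To our knowledge, no bound on its transition times with an explicit dependence on the dimension was available.

The saddle search comes from the gentlest ascent dynamics of E and Zhou \cite{EZ}. Levitt and Ortner \cite{LO} showed that it can be trapped by crossings of the two lowest eigenvalues. This obstruction is absent here: ours is created by the noise. Finite-temperature versions were proposed by Samanta and E \cite{SE}, and another stochastic saddle search by Leli\`evre and Parpas \cite{LP}. The distinction between saddles of the energy and of the free energy is classical, and Gu and Zhou \cite{GZ} designed a search for the latter.

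Potentials of the form \eqref{eq:U} are standard in metastability. See \cite{Dawson} for the mean-field case and \cite{BFG} for the synchronised regime of a chain. Metastable confinement of mean-field particle systems is studied for instance in \cite{CC}. Optimal switching rates and directed motion under fluctuating forces are known in physics as resonant activation \cite{DG} and ratchet effects \cite{Reimann}. The tools we use are standard: Gaussian concentration, one-dimensional test functions, and the change of measure behind the Freidlin--Wentzell lower bound \cite{FW}.

\section{Theoretical analysis}\label{s:theory}

\subsection{The effective equation}

We first reduce \eqref{eq:m} to a closed equation, up to an event of probability $e^{-cd}$ per unit time. For small $\ve$ this is negligible on the scale $e^{-n}$.

\begin{prop}\label{prop:eff}
There is a constant $C_0$, and for each critical point $p$ a point $p_\ve=p+O(\ve)$, with the following property. Let $\delta\in(0,1)$. There are $L=L_\delta$ and $\ve_\delta>0$ and, for $\ve\leqslant\ve_\delta$, a stopping time $S$ such that
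\begin{equation}\label{eq:S}
\PP(S\leqslant t)\leqslant C_\delta(1+t)\,e^{-c_\delta(d+\ve^{-1/8})}
\end{equation}
and the following holds for any switching rule. Suppose that $\|z_0\|\leqslant1$, and set $t_0=0$ if $z_0=0$ and $t_0=K^{-1}\log(1/\ve)$ otherwise. For $t_0\leqslant t<S$:
\begin{enumerate}
\item[(i)] $\|z_t\|^2+|b_t-\sigma_tV'(m_t)|\leqslant C_0\ell$.
\item[(ii)] If $|m_t-p|\leqslant\ell^{2/3}$, and either $t\geqslant t_0+L$, or $z_0=0$ and $|m_0-p|\geqslant r$, then
\begin{equation}\label{eq:eff}
\big|b_t-\sigma_tV''(p)(m_t-p_\ve)+\kappa\ve V'''(p)\big|\leqslant\delta\ell .
\end{equation}
\end{enumerate}
\end{prop}

The important feature of \eqref{eq:eff} is that the term $\kappa\ve V'''(p)$ does not change sign with the mode.

\begin{proof}
On $\one^\perp$, let $A_p=\Lambda+V''(p)\geqslant7K$. Up to periodicity there are finitely many $p$. Enlarging the probability space by independent initial conditions, let $\zeta^p$ be the stationary solution of
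\[
\dd\zeta^p_t=-A_p\zeta^p_t\,\dd t+\sqrt{2\ve}\,P\dd B_t .
\]
It is centred Gaussian with covariance $\ve A_p^{-1}$. Set $\alpha_p=\Tr(A_p^{-1})/d$ and
\[
p_\ve=p-\ve\,(\alpha_p/2-\kappa)\,V'''(p)/V''(p).
\]
We use the $2$-Lipschitz function $\omega(y)=\min(y^2,|y|)$ and a parameter $\gamma\in(0,1)$, chosen at the end in terms of $\delta$. We take $\ve$ small with respect to $\gamma$. Implicit constants do not depend on $\gamma$.

\emph{Step 1: the stopping time.} If $d>\ve^{-1/2}$, let $S$ be the infimum of the times $t$ at which one of the following fails, for some $\zeta=\zeta_t^p$ or some $t'\in[\max(t-1,0),t]$:
\begin{gather}
\sqrt{2\ve/d}\,|W_t-W_{t'}|\leqslant\ve^{1/4},\label{eq:W}\\
\big|\|\zeta\|^2-\ve\alpha_p\big|\leqslant\gamma\ve,\quad
\big|\la\Lambda^+\zeta,A_p\zeta\ra-\ve\kappa\big|\leqslant\gamma\ve,\quad
\|\omega(\zeta)\|+\|\omega(\Lambda^+\zeta)\|\leqslant\gamma\sqrt\ve.\label{eq:typ}
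\end{gather}
If $d\leqslant\ve^{-1/2}$, replace \eqref{eq:typ} by $\|\zeta\|\leqslant\ve^{7/16}$.

On a unit time interval, \eqref{eq:W} fails with probability at most $Ce^{-cd/\sqrt\ve}$. For \eqref{eq:typ}, recall that a $k$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathrm{Var}\,F\leqslant k^2$ and $\PP(|F-\E F|\geqslant y)\leqslant2e^{-y^2/(2k^2)}$, see \cite{BLM}. This applies with $k=C\sqrt{\ve/d}$ to
\[
\|\zeta\|,\qquad\la\Lambda^+\zeta,A_p\zeta\ra^{1/2},\qquad\|\omega(\zeta)\|,\qquad\|\omega(\Lambda^+\zeta)\|,
\]
all four being $C$-Lipschitz for $\|\cdot\|$. Their second moments are $\ve\alpha_p$, $\ve\kappa$, $O(\ve^2)$ and $O(\ve^2)$. Thus, at a fixed time, \eqref{eq:typ} holds with $\gamma/2$ in place of $\gamma$, except with probability $Ce^{-c\gamma^2d}$. For $h\leqslant1$,
\[
\sup_{t'\leqslant h}\|\zeta_{t+t'}-\zeta_t\|\leqslant Ch\|\zeta_t\|+C\sqrt\ve\sup_{t'\leqslant h}\|B_{t+t'}-B_t\| .
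\]
By Doob's inequality, the last supremum exceeds $y\sqrt h$ with probability at most $2^{d/2}e^{-dy^2/4}$. A union bound on a grid of mesh $h=c\gamma^2$, with $y=2$, gives \eqref{eq:S} when $d>\ve^{-1/2}$. When $d\leqslant\ve^{-1/2}$, the same argument with $h=1$ and $y=c\ve^{-1/16}$ gives a failure probability $Ce^{-cd\ve^{-1/8}}$ per unit time, hence \eqref{eq:S} again.

\emph{Step 2: proof of (i).} Fix $p$, and write $\zeta=\zeta^p$ and $\xi=z-\zeta$. By \eqref{eq:z},
\[
\dot\xi=-A_p\xi+\mathcal R,\qquad\mathcal R=V''(p)z-PV'(X)+2IGu,\qquad\|\mathcal R\|\leqslant3K\|z\| .
\]
Hence $\frac{\dd}{\dd t}\|\xi\|\leqslant-4K\|\xi\|+3K\|\zeta\|$, and
\[
\|z_t\|\leqslant e^{-4Kt}\|z_0\|+3\sup_{t'\leqslant t}\|\zeta_{t'}\| .
\]
For $t_0\leqslant t<S$ this gives $\|z_t\|^2\leqslant C\ve$ if $d>\ve^{-1/2}$, and $\|z_t\|^2\leqslant C\ve^{7/8}$ otherwise. In the second case $\ell\geqslant\ve^{3/4}$. In both cases, (i) follows from \eqref{eq:crude}.

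In the second case (ii) follows as well, because its left-hand side is $O(\ve^{7/8}+\ell^{4/3})=o(\ell)$. From now on $d>\ve^{-1/2}$.

\emph{Step 3: $z$ is close to $\zeta$.} Let $L=K^{-1}\log(1/\gamma)$, and let $t$ be as in (ii). We have $|V'(m)|\leqslant K|m-p|$. By (i), \eqref{eq:W} and Gronwall's lemma applied backwards in time,
\[
|m_{t'}-p|\leqslant C_\gamma(\ell^{2/3}+\ve^{1/4})<\min(\gamma,r)\qquad\text{for }\max(t_0,t-L)\leqslant t'\leqslant t .
\]
In particular, the second alternative in (ii) forces $t>L$. So this estimate always holds on all of $[t-L,t]$.

On that interval, $G=O(\gamma)$ by \eqref{eq:crude}. Taylor's formula gives
\begin{equation}\label{eq:taylor}
|V^{(j)}(x_i)-V^{(j)}(m)-V^{(j+1)}(m)z_i|\leqslant2K\omega(z_i),\qquad j=1,2 .
\end{equation}
As $\|\omega(z)\|\leqslant\gamma\sqrt\ve+2\|\xi\|$, we get $\|\mathcal R\|\leqslant4K\|\xi\|+C\gamma\sqrt\ve$. Thus $\frac{\dd}{\dd t}\|\xi\|\leqslant-3K\|\xi\|+C\gamma\sqrt\ve$. Since $\|\xi_{t-L}\|\leqslant C\sqrt\ve$, at time $t$ we have
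\begin{equation}\label{eq:close}
\|\xi\|+\|\omega(z)\|+\|P\na U-A_p\zeta\|=O(\gamma\sqrt\ve).
\end{equation}

\emph{Step 4: the eigenvector.} Let $u_0=-V'''(p)\Lambda^+\zeta$. By \eqref{eq:eig},
\[
\big(\Lambda+P(D-\lambda_1)\big)(u-u_0)=-P\big[V''(x)-V''(m)\one-V'''(p)\zeta\big]-P(D-\lambda_1)u_0 .
\]
The bracket has norm $O(\gamma\sqrt\ve)$ by \eqref{eq:taylor} and \eqref{eq:close}. For the last term, \eqref{eq:eig} gives $\lambda_1=V''(m)+O(\sqrt\ve)$, and $|V''(x_i)-V''(m)|\leqslant2K\min(1,|z_i|)$. The elementary inequality $\min(1,|y|)\,|y'|\leqslant\omega(y)+\omega(y')$ then yields
\[
\|(D-\lambda_1)u_0\|\leqslant C\big(\ve+\|\omega(z)\|+\|\omega(\Lambda^+\zeta)\|\big)=O(\gamma\sqrt\ve).
\]
Therefore $\|u-u_0\|=O(\gamma\sqrt\ve)$. With \eqref{eq:typ} and \eqref{eq:close},
\[
\la u,\na U\ra=-V'''(p)\la\Lambda^+\zeta,A_p\zeta\ra+O(\gamma\ve)=-\kappa\ve V'''(p)+O(\gamma\ve).
\]

\emph{Step 5: conclusion.} The remainder in the second-order expansion of $V'(x_i)$ around $m$ is at most $K|z_i|\omega(z_i)$. Hence
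\[
Q=V'(m)+\tfrac12\ve\alpha_pV'''(p)+O(\gamma\ve).
\]
In particular $Q=O(\gamma)$, so that $G=Q-\kappa\ve V'''(p)+O(\gamma\ve)$. Then
\[
b=-Q+(1+\sigma)G=\sigma\big(Q-\kappa\ve V'''(p)\big)-\kappa\ve V'''(p)+O(\gamma\ve).
\]
Finally, $Q-\kappa\ve V'''(p)=V''(p)(m-p_\ve)+O(\gamma\ve+\ell^{4/3})$. Taking $\gamma=c\delta$ proves (ii).
\end{proof}

\subsection{Arbitrary switching rules}

\begin{lem}\label{lem:cross}
Let $0<\delta<\Gamma_+(p)$, and let $S$ be given by Proposition~\ref{prop:eff} with a tolerance small enough in terms of $\delta$. Suppose that $\ve\leqslant\ve_\delta$, $n\geqslant C_\delta$, $z_0=0$ and $|m_0-p|\geqslant r$. Let $N_t$ be the number of passages of $m$ from $(-\infty,p-r]$ to $[p+r,\infty)$ completed by time $t$. For any switching rule and any bounded stopping time $\varrho\leqslant S$,
\[
\E N_\varrho\leqslant Ce^{-(\Gamma_+(p)-\delta)n}\;\E\int_0^\varrho\mathbf 1_{\{|m_t-p|<r\}}\,\dd t .
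\]
\end{lem}

\begin{proof}
Write $\lambda=|V''(p)|$, and choose $\beta\in(0,V'''(p))$ with $\beta^2/\lambda=\Gamma_+(p)-\delta$. Set $w=\beta/\lambda$ and $y_t=(m_t-p_\ve)/(\kappa\ve)$. The martingale part of $y$ is $\sqrt{2/n}\,W$. For large $n$ we have $\ell\leqslant2\ve$. Hence, with a small enough tolerance, \eqref{eq:eff} shows that for $t<S$ and $|y_t|\leqslant w$ the drift of $y$ is at most $\lambda|y_t|-\beta$, \emph{in both modes}.

On $[-w,w]$, define
\[
\Phi(y)=\int_{-w}^y(\beta-\lambda|x|)\,\dd x,\qquad f(y)=n\int_{-w}^y\int_{-w}^xe^{n(\Phi(x)-\Phi(x'))}\,\dd x'\dd x,
\]
and set $f=0$ on $(-\infty,-w]$. Then $f$ is $\mathcal C^1$ and piecewise $\mathcal C^2$, $f'\geqslant0$, and $f''/n-\Phi'f'=1$ on $(-w,w)$. So, while $y_t<w$ and $t<S$, the drift of $f(y_t)$ is at most $\mathbf 1_{\{|y_t|<w\}}$.

Apply It\^o's formula from each visit of $m$ to $(-\infty,p-r]$ that starts a new passage, until $y$ next reaches $w$ or until $\varrho$. Summing over these disjoint time intervals gives
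\[
f(w)\,\E N_\varrho\leqslant\E\int_0^\varrho\mathbf 1_{\{|y_t|<w\}}\,\dd t .
\]
We have $\Phi(w)=\beta^2/\lambda$. Restricting the double integral to $x$ and $x'$ within $(\lambda n)^{-1/2}$ of $w$ and $-w$ respectively gives $f(w)\geqslant\lambda^{-1}e^{n\beta^2/\lambda-1}$.
\end{proof}

\begin{thm}\label{thm:valve}
Let $U$ be as in \eqref{eq:U}, $p$ a critical point of $V$, and $\delta>0$. For all $d\geqslant2$, $\ve\leqslant\ve_\delta$, any switching rule, $X_0=m_0\one$ with $m_0\leqslant p-r$, and $t\geqslant1$,
\[
\PP\big(\exists\,t'\leqslant t:\ m_{t'}\geqslant p+r\ \text{ or }\ \|z_{t'}\|>1\big)\leqslant C_\delta\,t\,e^{-(\Gamma_+(p)-\delta)n}.
\]
\end{thm}

\begin{proof}
The bound is trivial if $\Gamma_+(p)\leqslant\delta$ or $n\leqslant C_\delta$. Otherwise, $\|z\|<1$ before $S$, so the probability is at most $\PP(S\leqslant t)+\E N_{t\wedge S}$. Lemma~\ref{lem:cross} bounds the second term. The first is bounded by \eqref{eq:S}, since $c_\delta d\geqslant\Gamma_+(p)n$ for small $\ve$.
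\end{proof}

\subsection{The idealised switched process}

We now take Poisson switching with rate $\nu$. Let $a_-<s_-<a<s_+<a_+$ be consecutive critical points of $V$, with $a$ a local minimizer. The time needed to find a new minimizer is
\[
\tau=\inf\{t\geqslant0:\ m_t\notin(a_-+r,\,a_+-r)\}.
\]
For the upper bound, we show that three well-timed pushes on $W$ suffice to make a transition. Between them, the process is carried by its drift, as described in the next lemma.

\begin{lem}\label{lem:transport}
There are constants $R$ and $C_1\geqslant\max(1,2/K)$ such that the following holds for small $\ve$, with $T=C_1\log(1/\ve)$. Let $\sigma\in\{-1,1\}$, and let $p$ be an attracting zero of $\sigma V'$, with neighbouring zeros $p_-<p<p_+$. Suppose that, up to a stopping time $S$,
\[
\dd m_t=(\sigma V'(m_t)+e_t)\dd t+\sqrt{2\ve/d}\,\dd W_t,
\]
with $e$ adapted and $|e_t|\leqslant C_0\ell$. If $m_0\in[p_-+R\ell,\,p_+-R\ell]$, then $\PP(|m_t-p|>R\ell,\ S>t)\leqslant0.01$ for each $t\in[T/2,3T]$.
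\end{lem}

\begin{proof}
On $(p_-,p_+)$, let $F(m)=(m-p)^2\big((m-p_-)(p_+-m)\big)^{-2}$, and let $\Delta$ be the distance from $m$ to $\{p_-,p_+\}$. Then
\[
\frac{F'}{F}=2\,\frac{(m-p)^2+(p-p_-)(p_+-p)}{(m-p)(m-p_-)(p_+-m)} .
\]
Since the zeros of $V'$ are simple, $\sigma V'F'\leqslant-2cF$. Moreover
\[
|F'|\leqslant C\big(F/\Delta+|m-p|\big),\qquad|F''|\leqslant C\big(F/\Delta^2+1\big),\qquad\ve/d\leqslant\ell^2 .
\]
So there is a constant $R_1$ such that the drift of $F(m_t)$ is at most $-cF+C\ell^2$ as long as $\Delta\geqslant R_1\ell$ and $t<S$.

Stop the process when $\Delta=R_1\ell$. At that time $F\geqslant c(R_1\ell)^{-2}$, whereas $F(m_0)\leqslant C(R\ell)^{-2}$. The probability of stopping before $3T\wedge S$ is thus at most $CR^{-2}+C\ell^4T$. Moreover,
\[
\E\big[F(m_t);\ \text{not stopped},\ S>t\big]\leqslant Ce^{-ct}\ell^{-2}+C\ell^2\leqslant C\ell^2
\]
for $t\geqslant T/2$ and $C_1$ large, because $\ell\geqslant\ve$. Since $F\geqslant c(m-p)^2$, we conclude by Markov's inequality with $R$ large.
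\end{proof}

In what follows, $M=\ve^{-5C_1\nu}\log(1/\ve)$.

\begin{prop}\label{prop:upper}
Let $\delta\in(0,1)$, $\ve\leqslant\ve_\delta$ and $\nu\geqslant1/\log(1/\ve)$. Let $\tau'=\inf\{t:m_t\geqslant a+r\}$. For every initial condition of the ISP with $\|z_0\|\leqslant1$,
\[
\E[\tau\wedge\tau']\leqslant C_\delta Me^{(\Gamma_+(a)+\delta)n},\qquad\E\tau\leqslant C_\delta Me^{(\Gamma_+(a)+\Gamma_+(s_+)+\delta)n}.
\]
\end{prop}

\begin{proof}
It is enough to prove this with $C\delta$ in place of $\delta$ in the exponents. We bound $\PP(\tau\leqslant6T)$ from below and then iterate.

\emph{Step 1: the schedule.} Consider the event that, for some $t_1\in[2T,3T]$ and $t_2\in[4T,5T]$,
\[
I=0\ \text{on }[T,t_1),\qquad I=1\ \text{on }[t_1,t_2),\qquad I=0\ \text{on }[t_2,6T].
\]
Since $\nu T\geqslant1$, its probability is $\PP(I_T=0)(\nu T)^2e^{-5\nu T}\geqslant e^{-5\nu T}/3$. We condition on a path $I$ in this event.

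\emph{Step 2: the pushes.} Set $\theta=\delta\ell+\sqrt{\ve/d}$, and let $k$ be a large constant independent of $\delta$. Choose $L'=L'_\delta\geqslant1/\min_p|V''(p)|$ such that $\delta e^{|V''(p)|L'}\geqslant2R+C$ for all critical points $p$, with $C$ large. For small $\ve$, we have $L,L'\leqslant T/4$. Define a control $q$ as follows, and as zero elsewhere.
\begin{itemize}
\item For $j=1,2$, with $p_1=a$ and $p_2=s_+$, and for $|t-t_j|\leqslant L'$,
\[
q_t=\big(2\kappa\ve\max(V'''(p_j),0)+k\theta\big)\,e^{-|V''(p_j)|\,|t-t_j|}.
\]
\item If $|m_T-s|\leqslant R\ell$ for some $s\in\{s_-,s_+\}$, then $q_t=\pm k\theta e^{-|V''(s)|(t-T)}$ on $[T,T+L']$. The sign is that of $Y'_T$, where $Y'=m-s_\ve-\kappa\ve V'''(s)/|V''(s)|$, and is $+$ if $Y'_T=0$.
\end{itemize}
By Girsanov's theorem, there is an equivalent measure $\QQ$ under which
\[
\dd m_t=(b_t+q_t)\dd t+\sqrt{2\ve/d}\,\dd\widetilde W_t,
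\]
with $\widetilde W$ a Brownian motion and the law of the processes $\zeta^p$ unchanged. The conclusions of Proposition~\ref{prop:eff} are pathwise, so they still hold. As $\int|q|\leqslant C\ell\ll\ve^{1/4}$, Step 1 of its proof gives $\QQ(S\leqslant6T)\leqslant0.01$ for small $\ve$. We work on $\{S>6T\}$ below.

\emph{Step 3: effect of the pushes.} Suppose that $|m-p_j|\leqslant R\ell$ at time $t_j-L'$. By (i) and Gronwall's lemma, $m$ stays within $\ell^{2/3}$ of $p_j$ until $t_j+L'$, except with probability $0.01$. Thus \eqref{eq:eff} applies. Write $p=p_j$, $\lambda=|V''(p)|$ and $Y=m-p_\ve$. The coefficient $\sigma_tV''(p)$ equals $-\lambda$ before $t_j$ and $\lambda$ after. Integrating $\dd(e^{-\lambda|t-t_j|}Y_t)$ therefore gives
\[
e^{-\lambda L'}\big(Y_{t_j+L'}-Y_{t_j-L'}\big)\geqslant\int_{t_j-L'}^{t_j+L'}e^{-\lambda|t-t_j|}\big(q_t-\kappa\ve V'''(p)-\delta\ell\big)\dd t+Z,
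\]
where $Z$ is centred Gaussian with variance at most $2\ve/(\lambda d)$. The integral is at least $k\theta/(2\lambda)-2\delta\ell/\lambda$. For $k$ large, the right-hand side is thus at least $\theta\geqslant\delta\ell$, except with probability $0.01$. By the choice of $L'$,
\[
p_j+R\ell\leqslant m_{t_j+L'}\leqslant p_j+\ell^{2/3}.
\]

The push at time $T$ is treated in the same way. There, $Y'$ has drift $|V''(s)|Y'+q$ up to an error $\delta\ell$, so that $\pm e^{-|V''(s)|L'}Y'_{T+L'}\geqslant\theta$. Hence $R\ell\leqslant|m_{T+L'}-s|\leqslant\ell^{2/3}$, except with probability $0.02$.

\emph{Step 4: the transition.} If $\tau>T$, then at time $T$ or $T+L'$ the process is at distance at least $R\ell$ from $s_\pm$. By Lemma~\ref{lem:transport}, at time $t_1-L'$ it is within $R\ell$ of $a_-$, $a$ or $a_+$. If it is near $a_\pm$, then $\tau$ has occurred. Otherwise it is pushed beyond $a+R\ell$, carried within $R\ell$ of $s_+$ by time $t_2-L'$, pushed beyond $s_++R\ell$, and carried within $R\ell$ of $a_+$ by time $6T$. The probabilities of failure add up to at most $0.1$, so $\QQ(\tau\leqslant6T)\geqslant1/2$.

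The control satisfies, almost surely,
\[
\frac d{4\ve}\int q_t^2\,\dd t\leqslant\mathcal K:=\big(\Gamma_+(a)+\Gamma_+(s_+)+C\delta\big)n+C_\delta .
\]
Indeed, $\frac d{4\ve}\,(2\kappa\ve\max(V'''(p),0))^2/|V''(p)|=n\Gamma_+(p)$, and the other terms are $O(d\theta+d\theta^2/\ve)\leqslant C\delta n+C_\delta$. The stochastic integral in $\log(\dd\PP/\dd\QQ)$ is centred under $\QQ$, with variance at most $2\mathcal K$. By Chebyshev's inequality,
\[
\PP(\tau\leqslant6T\mid I)\geqslant\tfrac14e^{-\mathcal K-2\sqrt{2\mathcal K}}\geqslant c_\delta e^{-(\Gamma_+(a)+\Gamma_+(s_+)+C\delta)n}.
\]
For $\tau\wedge\tau'$, we omit the push at $t_2$, which removes $\Gamma_+(s_+)$.

\emph{Step 5: iteration.} By \eqref{eq:z} and \eqref{eq:crude}, the drift of $\|z_t\|^2$ is at most $-12K\|z_t\|^2+2\ve$. So, after an attempt of length $6T$, we have $\E\|z\|^2\leqslant2$, and the mean time to return to $\{\|z\|\leqslant1\}$ is at most $C$. By the strong Markov property, the mean time to success is at most $6T+C$ divided by the lower bound on the probability of success of one attempt. Together with Step 1, this concludes the proof.
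\end{proof}

Let $\mathcal T$ be the supremum of $\E\tau$ over $I_0\in\{0,1\}$ and $X_0=m_0\one$ with $m_0\in[s_-,s_+]$. Set
\[
\mathcal E=\min\big(\Gamma_+(a)+\Gamma_+(s_+),\ \Gamma_-(a)+\Gamma_-(s_-)\big).
\]

\begin{thm}\label{thm:exact}
Let $U$ be as in \eqref{eq:U} and $\delta>0$. For all $d\geqslant2$, $\ve\leqslant\ve_\delta$ and $\nu\geqslant1/\log(1/\ve)$, the ISP satisfies
\[
\frac{e^{(\mathcal E-\delta)\kappa^2\ve d}}{C_\delta M}\leqslant\mathcal T\leqslant C_\delta M\,e^{(\mathcal E+\delta)\kappa^2\ve d}.
\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} and its mirror version.

For the lower bound, assume by symmetry that $\Gamma_-(a)=0$, and start from $X_0=(a-r)\one$. By Proposition~\ref{prop:eff}(i) and \eqref{eq:W}, $\E\tau\geqslant c$. We may thus assume that $n$ is large, and it suffices to prove that
\begin{equation}\label{eq:goal}
\PP(\tau\leqslant t)\leqslant C_\delta M\,t\,e^{-(\mathcal E-3\delta)n},\qquad t\geqslant1 .
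\end{equation}
An exit on the left is covered by the mirror version of Theorem~\ref{thm:valve} at $s_-$, since $\Gamma_-(s_-)\geqslant\mathcal E$. Theorem~\ref{thm:valve} also covers an exit on the right if $\Gamma_+(a)\leqslant\delta$ or $\Gamma_+(s_+)\leqslant\delta$.

In the remaining case, take $S$ suitable for Lemma~\ref{lem:cross} at both $a$ and $s_+$. An \emph{excursion} starts when $m$ reaches $a+r$, and ends at the next visit to $a-r$ or at $\tau$. By Lemma~\ref{lem:cross} at $a$, the mean number of excursions started before $t\wedge\tau\wedge S$ is at most $Cte^{-(\Gamma_+(a)-\delta)n}$. Each of them starts with $\|z\|\leqslant1$. Since $\Gamma_-(a)=0$, the mirror version of Proposition~\ref{prop:upper} bounds its conditional mean duration by $C_\delta Me^{\delta n}$.

Before $\tau$, the process is within $r$ of $s_+$ only during excursions. Lemma~\ref{lem:cross} at $s_+$, with $\varrho=t\wedge\tau\wedge S$, thus bounds the probability of an exit on the right before $t\wedge S$ by
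\[
C_\delta M\,t\,e^{-(\Gamma_+(a)+\Gamma_+(s_+)-3\delta)n}.
\]
Adding \eqref{eq:S} gives \eqref{eq:goal}.
\end{proof}

\begin{cor}\label{cor:regimes}
Let $U$ be as in \eqref{eq:U}.
\begin{enumerate}
\item If $\ve\to0$ with $\ve d$ bounded and $\nu=1/\log(1/\ve)$, then $\mathcal T/\log(1/\ve)$ is bounded. In particular, $\ve=1/d$ gives $\mathcal T=O(\log d)$.
\item If $\nu$ is fixed, $\ve\to0$ and $\ve d/\log(1/\ve)\to\infty$, then $(\kappa^2\ve d)^{-1}\log\mathcal T\to\mathcal E$.
\item If $V'''(s_-)<0<V'''(s_+)$, there are $c,\ve_0>0$ such that $\E\tau\geqslant ce^{c\ve d}$ for $X_0=a\one$, all $\ve\leqslant\ve_0$, all $d\geqslant2$ and every switching rule.
\end{enumerate}
\end{cor}

\begin{proof}
The first two points follow from Theorem~\ref{thm:exact}. The third follows from Theorem~\ref{thm:valve} at $s_+$, its mirror version at $s_-$, and the bound $\E\tau\geqslant c$, which holds for any rule.
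\end{proof}

\section{Examples}\label{s:ex}

\subsection{A trap at the wrong minimizer}

For a small fixed $h>0$, take
\[
V(x)=-\cos2x+h(2\cos x-\cos3x).
\]
Modulo $2\pi$, its local minimizers are $0$ and $\pi$. Since $V(0)-V(\pi)=2h$, only $\pi$ is global. The local maximizers are $\pm s$, with $s=\pi/2-5h/4+O(h^2)$, and
\[
V''(s)=-4+O(h),\qquad V'''(s)=-V'''(-s)=9h+O(h^2),\qquad V'''(0)=V'''(\pi)=0 .
\]
Thus $\mathcal E=\frac{81}4h^2+O(h^3)$ for $a=0$, whereas $\mathcal E=0$ for $a=\pi$. With $\nu=1/\log(1/\ve)$, the ISP leaves the global minimizer in mean time at most $C_\delta\log(1/\ve)e^{\delta\ve d}$, for every $\delta>0$ and $\ve\leqslant\ve_\delta$. From the non-global one, every switching rule needs a mean time at least $ce^{c\ve d}$. The sign condition $V'''(s_-)<0<V'''(s_+)$ behind this last bound persists under $\mathcal C^4$-small periodic perturbations of $V$.

\subsection{Convergence to equilibrium on a torus}

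The convergence result \cite[Corollary 6]{JM} is stated on a torus. Our lower bound carries over to tori of side of order $\sqrt d$. Let $k=\lceil\sqrt d\,\rceil$. If $j\in\mathbb Z^d$ is not a multiple of $\one$, then
\[
\|2\pi kPj\|\geqslant\frac{2\pi k}{\sqrt{2d}}>4 .
\]
So the tube $\{\|z\|\leqslant2\}$, taken modulo $2\pi k\one$, embeds in $(\R/2\pi k\mathbb Z)^d$. Multiplying $U$ by a cut-off gives a $\mathcal C^4$ potential $\widetilde U$ on this torus, equal to $U$ on $\{\|z\|\leqslant3/2\}$.

\begin{cor}
Suppose that $\Gamma=\min(\Gamma_-(s_-),\Gamma_+(s_+))>0$, and let $\delta>0$. For all $d\geqslant2$, $\ve\leqslant\ve_\delta$ and $\nu>0$, the ISP for $\widetilde U$ has an initial condition from which its law is at total variation distance at least $1/4$ from equilibrium at all times
\[
1\leqslant t\leqslant c_\delta\,e^{(\Gamma-\delta)\kappa^2\ve d}.
\]
\end{cor}

\begin{proof}
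The processes for $U$ and $\widetilde U$ coincide as long as $\|z\|\leqslant1$. By Theorem~\ref{thm:valve}, the process started at $a\one$ stays in $\{\|z\|\leqslant1,\ s_--r<m<s_++r\}$ up to such a time $t$, with probability at least $3/4$. The same holds after a translation by $2\pi\one$.

As $V'''(s_-)$ and $V'''(s_+)$ have opposite signs, $s_+\neq s_-+2\pi$. Since $k\geqslant2$, the two regions are therefore disjoint on the torus. The two laws at time $t$ are then at distance at least $1/2$ from each other, so one of them is at distance at least $1/4$ from equilibrium. Apply this at the largest allowed time, and use that the distance to equilibrium is non-increasing.
\end{proof}

\end{document}
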